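# Sharp Tolerances for Cost Based Abduction with Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Charniak and Shimony proved that a minimal cost explanation is a MAP assignment. Their implementation went further, believing any statement shared by all explanations within a tolerance $\varepsilon$ of the minimum. We determine how far this rule can be justified, for complete models of an arbitrary network whose $n$ root costs are independent with densities at most $\phi$. As $n\phi\to\infty$, a tolerance of $(\pi^2/6+o(1))n\phi$ makes the expected error vanish on each fixed statement. If also $\phi\to0$, an AND/OR example shows that $\pi^2/6$ cannot be lowered, however small the priors. For $\phi=o(n^{-1/2})$, a suitable tolerance soundly decides almost every root. For $n^{-1/2}\ll\phi\ll1$, a second example defeats every tolerance on nearly half of the roots. We also find, for $2\phi\varepsilon\le1$, the exact maximum of the expected number of solutions within $\varepsilon$ of the optimum, which extends the isolation lemma.

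## 1 Introduction

An abductive reasoner looks for the best explanation of its evidence, but its user usually wants to know which individual statements to believe. These are different questions. The best explanation can be outweighed by a large number of mediocre ones that all contradict it.

Charniak and Shimony [3] settled the first question for cost-based abduction. If costs are negative log probabilities, then a minimal cost complete model is a maximum a-posteriori (MAP) assignment of a belief network. For the second question, section 6 of their report uses a shortcut, which we call the *window rule*: collect the explanations whose cost is close to the minimum, and believe what they have in common. On their examples the rule agreed with belief network updating, but it came with no guarantee.

With adversarial costs there is little to guarantee. Let the evidence follow either from one special assumption or from any half of $n$ others, all equally costly. The special assumption can be cheaper by $n\ln2-O(\log n)$ and still be improbable. This example, however, depends on exponentially many exact ties, and one does not expect exact ties among estimated costs. We therefore leave the network and the evidence arbitrary, but draw the costs independently from densities bounded by $\phi$, as in smoothed analysis [2]. For instance, each cost may be uniform on its own interval of length $1/\phi$.

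The standard tool in this setting is the isolation lemma ([9], [2]), which says when the window is likely to contain only one explanation. We need to understand windows that contain exponentially many. When $\phi\to0$ and $n\phi\to\infty$, there are three sharp thresholds for the worst network:

1. The tolerance needed to trust the rule on a given statement is asymptotically $\pi^2n\phi/6$.
2. The tolerance needed for the window to hold nearly all of the posterior probability is twice as large.
3. The boundary beyond which no tolerance lets the rule soundly decide almost all roots lies at $\phi$ of order $n^{-1/2}$.

Section 2 defines the rule and counts the explanations in a window. Section 3 proves the guarantees from a bound on posterior entropy. Section 4 gives the matching examples, and section 5 discusses earlier work. The longer proofs are in the appendices.

## 2 Windows of Explanations

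We use the root-only, complete models of [3]. A network has $n$ independent boolean roots, and its other nodes are deterministic gates. Root $i$ has prior $p_i$, so assuming it true costs $-\ln p_i$ and assuming it false costs $-\ln(1-p_i)$. Only the difference
$$c_i=\ln\frac{1-p_i}{p_i}$$
matters, and we call this the cost of the root.

**Definition 1** *A cost system is a function $C(x)=b(x)+c\cdot x$ on $\{0,1\}^n$, where $b$ takes values in $\mathbb R\cup\{\infty\}$ and is somewhere finite. An explanation is an $x$ of finite cost. Its excess is $\Delta(x)=C(x)-\min C$, and its posterior probability is*
$$P(x)=e^{-\Delta(x)}/Z,\qquad Z=\sum_x e^{-\Delta(x)}.$$

For a gate-only network, $b(x)$ is $0$ if $x$ makes the evidence true and $\infty$ otherwise. Then $P$ is the posterior of [3], and $1/Z$ is the posterior probability of the MAP assignment. Our upper bounds hold for every $b$.

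**Definition 2** *The costs are $\phi$-smooth if $b$ is fixed and $c_1,\dots,c_n$ are independent, each with a density bounded by $\phi$.*

If the numbers $-\ln p_i$ are independent with densities at most $\phi$, then so are the $c_i$, because the map $t\mapsto\ln(e^t-1)$ has derivative at least 1. We reserve $\Pr$ and $\mathbb E$ for the choice of costs, and write
$$\lambda=n\phi,\qquad \zeta=\pi^2/6.$$
Note that dividing a $\phi$-smooth system by $T>0$ gives a $\phi T$-smooth system.

**Definition 3** *The window of width $\varepsilon\ge0$ is $\{x:\Delta(x)\le\varepsilon\}$, and $N(\varepsilon)$ is its size. A statement $v$ is a boolean function of the roots, fixed before the costs are drawn. The window rule believes $v$ if $v$ holds throughout the window. Its error $\mathrm{err}(v,\varepsilon)$ is $P(\neg v)$ if it believes $v$, and $0$ otherwise. It decides a root if it believes that root or its negation.*

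**Theorem 1** *In every $\phi$-smooth cost system,*
$$\mathbb E\,N(\varepsilon)\le\sum_{k=0}^n\binom nk\frac{(2\phi\varepsilon)^k}{k!}\le e^{2\sqrt{2\lambda\varepsilon}}.$$
*For all $n,\phi,\varepsilon$ with $2\phi\varepsilon\le1$, some system attains the first bound.*

Proof: A family of assignments *shatters* a set $S$ of roots if it contains all $2^{|S|}$ patterns on $S$. Pajor's lemma [10] says that a family shatters at least as many sets as it has members. So for the first inequality it suffices to show, for $|S|=k\ge1$, that
$$\Pr[\text{the window shatters }S]\le(2\phi\varepsilon)^k/k!.\tag{1}$$

Fix the costs outside $S$. The cheapest assignment with pattern $z$ on $S$ has cost $b_S(z)+c_S\cdot z$, where $b_S$ does not depend on $c_S$. The window shatters $S$ exactly when these $2^k$ numbers are finite and any two differ by at most $\varepsilon$. Let $Q$ be the set of vectors $c_S$ for which this happens. It is closed and convex.

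Given $a,a'\in Q$, let $z$ indicate the coordinates where $a_i>a_i'$, and let $z'$ be its complement. Both $a\cdot(z-z')$ and $a'\cdot(z-z')$ are within $\varepsilon$ of $b_S(z')-b_S(z)$. Hence
$$\|a-a'\|_1=(a-a')\cdot(z-z')\le2\varepsilon.$$
Thus $(Q-Q)/2$ lies in the $\ell_1$ ball of radius $\varepsilon$, whose volume is $(2\varepsilon)^k/k!$. The Brunn–Minkowski inequality gives $\mathrm{vol}\,Q\le\mathrm{vol}((Q-Q)/2)$. Since $c_S$ has density at most $\phi^k$, (1) follows.

The second inequality follows from $\binom nk\le n^k/k!$ and $\sum_k t^{2k}/(k!)^2\le e^{2t}$ for $t\ge0$.

For equality, take $b=0$ and costs uniform on $[-1/(2\phi),1/(2\phi)]$. Changing the optimum on a set $S$ of $k$ roots gives excess $\sum_{i\in S}|c_i|$. This is at most $\varepsilon$ with probability exactly $(2\phi\varepsilon)^k/k!$, Q.E.D.

Since $Z=\int_0^\infty e^{-\varepsilon}N(\varepsilon)\,d\varepsilon$, the theorem gives
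$$\mathbb E\,Z\le(1+2\phi)^n.\tag{2}$$
This already says something about the rule. If $v$ holds in every explanation, its error is zero. Otherwise, let $Z_{\neg v}$ be the value of $Z$ for the system in which assignments satisfying $v$ are given infinite cost. When $v$ is believed, the minimum of that system exceeds $\min C$ by more than $\varepsilon$. Therefore
$$\mathrm{err}(v,\varepsilon)\le e^{-\varepsilon}Z_{\neg v},\qquad\text{and so}\qquad\mathbb E\,\mathrm{err}(v,\varepsilon)\le e^{2\lambda-\varepsilon}.\tag{3}$$

## 3 Probabilistic Semantics for the Window Rule

The constant 2 in (3) is too large, because the mean of $Z$ can be dominated by rare choices of the costs. To find the right constant we study the entropy $H$ of the posterior, measured in nats.

Bounding its mean is easy. With the other costs fixed, the posterior log odds of root $i$ are a constant minus $c_i$. Integrating over $c_i$ shows that the expected entropy of this root is at most $2\zeta\phi$, so $\mathbb EH\le2\zeta\lambda$. But the gates can make many roots uncertain at once, and a bound on the mean allows $H$ to be twice as large half of the time. The next theorem excludes this for every network.

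**Theorem 2** *Let $0<\gamma\le1$ and $\theta=\gamma^2/7$. In every $\phi$-smooth cost system,*
$$\mathbb E\exp\big(\theta\,[H-(2\zeta+24\gamma)\lambda]\big)\le1.$$

The proof is in appendix A. We now derive the guarantees.

**Theorem 3** *Let $0<\delta\le1$. In every $\phi$-smooth cost system, each of the following is at most $\exp(-(\delta/100)^3\lambda)$:*

*(a) the probability that the MAP assignment has posterior below $e^{-(\zeta+\delta)\lambda}$;*

*(b) the expected error $\mathbb E\,\mathrm{err}(v,\varepsilon)$, for any statement $v$ and any $\varepsilon\ge(\zeta+\delta)\lambda$;*

*(c) the expected posterior probability outside the window, for any $\varepsilon\ge(2\zeta+\delta)\lambda$.*

Proof: Put $\gamma=\delta/100$ and $\theta=\gamma^2/7$. Let $Z_T$ and $H_T$ be the values of $Z$ and $H$ for the system $C/T$. Let $U_T$ be the mean of the original excess $\Delta$ under the posterior of that system. Then
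$$H_T=\ln Z_T+U_T/T=\frac{d}{dT}(T\ln Z_T).$$
As $1\le Z_T\le2^n$, we obtain $\ln Z=\int_0^1H_T\,dT$. Jensen's inequality and theorem 2 now give
$$\mathbb E\,e^{\theta[\ln Z-(\zeta+12\gamma)\lambda]}\le\int_0^1\mathbb E\,e^{\theta[H_T-(2\zeta+24\gamma)\lambda T]}\,dT\le1.\tag{4}$$
By Markov's inequality, the probability in (a) is at most $e^{-88\theta\gamma\lambda}\le e^{-\gamma^3\lambda}$.

The error lies in $[0,1]$, so (3) gives $\mathrm{err}(v,\varepsilon)\le(e^{-\varepsilon}Z_{\neg v})^\theta$. Applying (4) to $Z_{\neg v}$ proves (b).

For (c), take $T=1+\gamma$. Jensen's inequality gives $Z/Z_T\ge e^{-(1-1/T)U_T}$, and $U_T\le TH_T$. Hence
$$P(\Delta>\varepsilon)\le e^{-(1-1/T)\varepsilon}Z_T/Z\le e^{\gamma(H_T-\varepsilon/T)}.$$
The left side lies in $[0,1]$ and $\theta\le\gamma$, so it is also at most $e^{\theta(H_T-\varepsilon/T)}$. Since $\gamma\le1/100$, we have $(2\zeta+24\gamma)T^2\le2\zeta+32\gamma$. Theorem 2 then bounds the expectation by $e^{-68\theta\gamma\lambda/T}\le e^{-\gamma^3\lambda}$, Q.E.D.

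By a union bound, (b) covers all nodes of the network simultaneously whenever their number is $e^{o(\lambda)}$ and $\delta$ is fixed.

## 4 Limits of the Window Rule

One might hope for better constants in the networks that motivated [3], which come from rules and have low priors. We show that neither feature helps.

**Definition 4** *A plain family has, for each large $n$, an AND/OR DAG of size polynomial in $n$ with $n$ roots. Its costs are independent, and each is uniform on an interval of length $1/\phi(n)$.*

In both examples below, the intervals can be placed above any prescribed function of $n$. The priors can thus be as small as desired. "With high probability" means with probability tending to 1 over the costs.

**Theorem 4** *Suppose $\phi\to0$ and $\lambda\to\infty$, and fix $0<\delta\le1$. There is a plain family with nodes $A$ and $B$ such that, with high probability:*

*(a) given evidence $A$, the MAP assignment has posterior at most $e^{-(\zeta-\delta)\lambda}$;*

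*(b) given evidence $A\vee B$, the rule believes $B$ for every $\varepsilon\le(\zeta-\delta)\lambda$, although $P(B)=e^{-\Omega(\lambda)}$;*

*(c) given evidence $A\vee B$, the window of width $(2\zeta-\delta)\lambda$ has posterior probability $e^{-\Omega(\lambda)}$.*

So all three thresholds of theorem 3 are optimal. The node $A$ asks for sufficiently many assumptions from one pool, and $B$ asks for one assumption from another (see appendix B).

Widening the window makes the rule safer, but it also makes it believe less. A sound window may need width of order $n\phi$, while (1) guarantees that most roots are decided only when the width is well below $1/\phi$. These requirements meet at $\phi=n^{-1/2}$, and beyond that point the conflict is real.

**Theorem 5** *(a) Suppose $\phi\sqrt n\to0$, and take $\varepsilon=\sqrt n$. In every $\phi$-smooth system, with high probability, the rule decides all but $o(n)$ roots, and every root value it believes has posterior at least $1-e^{-\sqrt n/2}$.*

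*(b) Suppose $\phi\sqrt n\to\infty$ and $\phi\to0$. There is a plain family in which, with high probability, at least $(1/2-o(1))n$ roots have a MAP value whose posterior probability is at most $\phi^{1/4}$.*

The proof is in appendix C. Every window contains the MAP assignment. So on each root counted in (b), the rule either stays silent or believes a value that is almost certainly wrong. This holds even if the tolerance is chosen after seeing the costs.

Our theorems concern complete models, whereas the implementation in [3] used partial ones. For AND/OR DAGs with $\sum_i-\ln(1-p_i)\le1$, the difference is small. Assuming just the true roots of $x$ then costs between $c\cdot x$ and $c\cdot x+1$. So a node believed true by either version at width $\varepsilon+1$ is believed by the other at width $\varepsilon$. We make no claim about partial models with arbitrary gates.

## 5 Isolation Lemmas and Skewed Distributions

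The closest earlier result is the isolation lemma of Mulmuley, Vazirani and Vazirani [9], in the form given by Beier and Vöcking [2]:
$$\Pr[N(\varepsilon)\ge2]\le2\lambda\varepsilon.$$
This bound is the term $k=1$ of theorem 1, and it is vacuous once $2\lambda\varepsilon\ge1$. Röglin and Teng [13] extended it to the gap between the best solution and a fixed number of runners-up. The windows in theorems 3 and 4 have $\lambda\varepsilon\to\infty$, which is outside the range of these results. We know of no earlier determination of the largest possible $\mathbb EN(\varepsilon)$, or of the thresholds above.

In work on belief networks, Charniak and Shimony [4] showed how to enumerate assignments in order of probability. Poole [11] analyzed the estimation of probabilities by enumeration when the conditional probabilities are extreme. Druzdzel [6] argued from the central limit theorem that a small fraction of the states typically carries most of the probability. Theorem 3 differs in holding for every network and all evidence, however improbable. The price is the assumption of random costs.

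Several ingredients of our proofs are borrowed. Reducing correlations by conditioning on random coordinates is due to Montanari [8] and to Raghavendra and Tan [12]. The constants $\pi^2/6$ and $\pi^2/3$ are familiar from the Fermi gas and from independent two-level systems [1], and our node $A$ is a Fermi gas. The content of theorem 2 is that no interaction among the roots yields substantially more entropy, except with exponentially small probability. Appendix C draws on Derrida's random energy model [5], and on the idea of letting entropy overturn a near tie in such a model, as in Krzakala and Martin [7].

## 6 Conclusion

For complete models with $\phi$-smooth costs, the MAP semantics of cost-based abduction extends to a guarantee about individual beliefs. In the range $1/n\ll\phi\ll1$, the worst network requires a tolerance asymptotic to $\pi^2n\phi/6$, and restricting to AND/OR DAGs with low priors does not reduce it. To decide almost all roots soundly on every network, the costs must be spread over a range at least of order $\sqrt n$. That is a strong demand on log probabilities, so a justification of the rule at smaller spreads must use the structure of the particular network.

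## A Proof: Entropy Bound

Fix a partition of the explanations into nonempty cells, independently of the costs. For a cell $Y$, let $\mu^Y$ and $V^Y$ be the mean vector and covariance matrix of $x$ under $P(\,\cdot\mid Y)$. A subscript $S$ restricts them to the roots in $S$.

**Lemma 1** *Fix a nonempty set $S$ of roots and all costs outside $S$. For every measurable $f\ge0$ on $[0,1]^S$,*
$$\int_{\mathbb R^S}\sum_YP(Y)\,f(\mu_S^Y)\det V_S^Y\;dc_S\le\int_{[0,1]^S}f(\mu)\,d\mu.$$

Proof: The function $F_Y(c_S)=\ln\sum_{x\in Y}e^{-C(x)}$ has gradient $-\mu_S^Y$ and Hessian $V_S^Y$. If the projection of $Y$ does not affinely span $\mathbb R^S$, the determinant vanishes identically and $Y$ contributes nothing.

Otherwise the Hessian is everywhere positive definite, and $c_S\mapsto\mu_S^Y$ is a diffeomorphism onto an open set $\Omega_Y\subseteq[0,1]^S$. Call its inverse $c^Y$. Changing variables, the contribution of $Y$ is $\int_{\Omega_Y}f(\mu)\pi_Y(\mu)\,d\mu$, where $\pi_Y(\mu)$ is $P(Y)$ evaluated at the costs $c^Y(\mu)$.

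Fix $\mu$, and consider the cells with $\mu\in\Omega_Y$. It suffices to show that their values $\pi_Y(\mu)$ sum to at most 1, although they are evaluated at different costs. By convexity, $c^Y=c^Y(\mu)$ minimizes $F_Y(c_S)+\mu\cdot c_S$. Call the minimum $s_Y$. Then
$$\pi_Y(\mu)=\frac{e^{F_Y(c^Y)+\mu\cdot c^Y}}{\sum_{Y'}e^{F_{Y'}(c^Y)+\mu\cdot c^Y}}\le\frac{e^{s_Y}}{\sum_{Y':\,\mu\in\Omega_{Y'}}e^{s_{Y'}}},$$
and the right sides sum to 1, Q.E.D.

Let $h$ be the binary entropy function. Put $g(t)=h(t)/(t(1-t))$, with $g(0)=g(1)=0$. Then
$$\int_0^1g(t)\,dt=2\int_0^1\frac{-\ln t}{1-t}\,dt=2\zeta.$$
Define a positive semidefinite matrix $\Gamma^Y$ by
$$\Gamma_{ij}^Y=\sqrt{g(\mu_i^Y)\,g(\mu_j^Y)}\;V_{ij}^Y.$$

**Lemma 2** *For every $s\ge0$,*
$$\mathbb E\sum_YP(Y)\det(\mathrm{Id}+s\Gamma^Y)\le e^{2\zeta s\lambda}.\tag{5}$$
*Moreover, with entropies and mutual informations taken under $P(\,\cdot\mid Y)$,*
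$$\ln\det(\mathrm{Id}+s\Gamma^Y)\ge s\sum_iH(x_i)-s^2\sum_{i,j}I(x_i;x_j).\tag{6}$$

Proof: Expanding in principal minors,
$$\det(\mathrm{Id}+s\Gamma^Y)=\sum_Ss^{|S|}\det V_S^Y\prod_{i\in S}g(\mu_i^Y).$$
By lemma 1 and the density bound, the set $S$ contributes at most $(2\zeta s\phi)^{|S|}$ to the left side of (5). These bounds sum to $(1+2\zeta s\phi)^n$, which proves (5).

For (6), drop the superscript. Applying $\ln(1+t)\ge t-t^2/2$ to the eigenvalues gives
$$\ln\det(\mathrm{Id}+s\Gamma)\ge s\sum_i\Gamma_{ii}-\frac{s^2}{2}\sum_{i,j}\Gamma_{ij}^2.$$
Here $\Gamma_{ii}=H(x_i)$, so it remains to show $\Gamma_{ij}^2\le2I(x_i;x_j)$. We may assume $V_{ii},V_{jj}>0$. Applying Pinsker's inequality to the law of $x_j$ given each value of $x_i$ gives $I(x_i;x_j)\ge2V_{ij}^2/V_{ii}$. The same holds with $i$ and $j$ exchanged, so
$$I(x_i;x_j)\ge2V_{ij}^2/\sqrt{V_{ii}V_{jj}}.$$
Jensen's inequality gives $h(t)\le2\ln(\sqrt t+\sqrt{1-t})\le2\sqrt{t(1-t)}$. Thus $g(\mu_i)\le2/\sqrt{V_{ii}}$, and $\Gamma_{ij}^2\le4V_{ij}^2/\sqrt{V_{ii}V_{jj}}$, Q.E.D.

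Proof of theorem 2: By continuity we may assume $\gamma=q/M$, with positive integers $q$ and $M\ge n$. Set $x_j=0$ for $n<j\le M$. Draw indices $j_1,j_2,\dots$ uniformly from $\{1,\dots,M\}$, independently of each other and of the costs. Let $W_t=(x_{j_1},\dots,x_{j_t})$.

Fix the costs for the moment. Let $a_t$ be the posterior entropy of $W_t$, averaged over the indices, and let $d_t=a_{t+1}-a_t$. The chain rule gives
$$Md_t=\sum_{i\le n}H(x_i\mid W_t),\qquad M^2(d_t-d_{t+1})=\sum_{i,j\le n}I(x_i;x_j\mid W_t),$$
where the right sides are also averaged over the indices. So $d_t$ is nonnegative and nonincreasing. Since $a_0=0$, it follows that $d_q\le a_q/q$, and that $a_t\le2a_q$ for $t\le2q$.

For $q\le t<2q$, subadditivity of entropy gives
$$Md_t\ge H-a_t\ge H-2a_q.$$
Also, by telescoping,
$$\frac1q\sum_{t=q}^{2q-1}M^2(d_t-d_{t+1})\le\frac{M^2d_q}{q}\le\frac{a_q}{\gamma^2}.$$

Partition the explanations by the value of $W_t$, and take $s=\gamma^2$. Let $\Psi$ be the average of $\sum_YP(Y)\ln\det(\mathrm{Id}+s\Gamma^Y)$ over the indices and over $q\le t<2q$. By (6) and the last two displays, for every choice of costs,
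$$\Psi\ge s(H-3a_q).\tag{7}$$

Now let the costs vary. By Jensen's inequality and (5),
$$\mathbb E\,e^{\Psi}\le e^{2\zeta s\lambda}.\tag{8}$$

To bound $a_q$, fix a set $J$ of roots and the costs outside $J$. The marginal $P_J$ of the posterior on $J$ is itself the posterior of a cost system with costs $c_J$. By Jensen's inequality,
$$e^{H(x_J)/2}\le\sum_z\sqrt{P_J(z)}\le\sum_z\sqrt{P_J(z)/\max P_J}.$$
The last sum is the value of $Z$ for that system divided by 2. By (2), its expectation is at most $(1+4\phi)^{|J|}$. Each of the first $q$ indices names a root with probability $n/M$, so another use of Jensen's inequality gives
$$\mathbb E\,e^{a_q/2}\le(1+4\phi n/M)^q\le e^{4\gamma\lambda}.\tag{9}$$

Put $\theta_0=s/(1+6s)$. By (7),
$$\theta_0H\le(\theta_0/s)\,\Psi+6\theta_0\,(a_q/2),$$
and the coefficients $\theta_0/s$ and $6\theta_0$ sum to 1. Hölder's inequality with (8) and (9) gives $\mathbb E\,e^{\theta_0H}\le e^{\theta_0(2\zeta+24\gamma)\lambda}$. Since $\theta\le\theta_0$, Jensen's inequality gives the same bound with $\theta$ in place of $\theta_0$, Q.E.D.

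## B Proof: Narrow Windows

For a node $v$, let $\mathrm{opt}(v)$ be the least value of $c\cdot x$ over assignments making $v$ true. Let $\mathrm{wt}(v)$ be the sum of $e^{-c\cdot x}$ over those assignments.

Put $\eta=\delta^2/30$. Since $2\int_0^\infty\ln(1+e^{-t})\,dt=\zeta$, we can fix $K\ge2$ with
$$2\int_0^K\ln(1+e^{-t})\,dt>\zeta-\eta.$$
Let $k=\lceil K\lambda\rceil$, take any $L\ge\ln n$, and put $L'=kL+(K^2/2-\zeta+2\eta)\lambda$. Note that $L'\ge L$. With all $u_i$ independent and uniform on $[0,1/\phi]$, the construction is as follows:

1. $B$ is the OR of $m'=\lceil n/\sqrt\lambda\rceil$ roots, with costs $L'+u_i$.
2. $A$ says that at least $k$ of the other $m=n-m'$ roots are true. These have costs $L+u_i$.

The usual recurrence for "at least $j$ of the first $i$" computes $A$ with $O(mk)$ AND and OR nodes. Also $m\sim n$ and $k=o(n)$. All estimates below hold with high probability.

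*The node $B$.* Since $m'\phi\to\infty$, some root of $B$ has $u_i\le1$. The sum of $e^{-u_i}$ over the roots of $B$ has mean at most $\lambda$, so it is at most $\lambda^2$. All costs are at least $\ln n$, so $\prod_i(1+e^{-c_i})\le e$, and hence $\mathrm{wt}(B)\le e\lambda^2e^{-L'}$. Thus
$$\mathrm{opt}(B)=L'+o(\lambda),\qquad\ln\mathrm{wt}(B)\le-L'+o(\lambda).\tag{10}$$

*The node $A$.* Rank its roots so that $u_{(1)}\le u_{(2)}\le\cdots$. For each fixed $t>0$, Chebyshev's inequality shows that $(t+o(1))\lambda$ of these numbers are below $t$. Applying this on arbitrarily fine finite grids gives
$$\max_{i\le2k}|u_{(i)}-i/\lambda|=o(1).$$
The cheapest way to make $A$ true assumes the first $k$ roots, so
$$\mathrm{opt}(A)=kL+(K^2/2+o(1))\lambda=L'+(\zeta-2\eta+o(1))\lambda.\tag{11}$$

Take sets $J,J'\subseteq\{1,\dots,k\}$ of equal size. Drop the roots of rank $k+1-j$ for $j\in J$, and add those of rank $k+j$ for $j\in J'$. This keeps $A$ true, and distinct pairs give distinct assignments. With $t_j=(j-\frac12)/\lambda$, the cost rises by
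$$\sum_{j\in J}t_j+\sum_{j\in J'}t_j+o(\lambda),$$
uniformly in the pair. Let $\alpha_r=\sum_{|J|=r}\exp(-\sum_{j\in J}t_j)$. By Cauchy–Schwarz,
$$\mathrm{wt}(A)\,e^{\mathrm{opt}(A)+o(\lambda)}\ge\sum_{r=0}^k\alpha_r^2\ge\frac1{k+1}\prod_{j=1}^k(1+e^{-t_j})^2.$$
The logarithm of the product, divided by $\lambda$, converges to the integral used to choose $K$. Therefore
$$\ln\mathrm{wt}(A)\ge-\mathrm{opt}(A)+(\zeta-\eta)\lambda.\tag{12}$$
This proves part (a) of theorem 4.

From (10), (11) and (12),
$$\mathrm{opt}(A)-\mathrm{opt}(B)=(\zeta-2\eta+o(1))\lambda,\qquad\frac{\mathrm{wt}(B)}{\mathrm{wt}(A)}\le e^{-(\eta-o(1))\lambda}.\tag{13}$$
Given evidence $A\vee B$, an explanation in which $B$ is false costs at least $\mathrm{opt}(A)$, and $P(B)\le\mathrm{wt}(B)/\mathrm{wt}(A)$. As $2\eta<\delta$, part (b) follows.

For part (c), it remains to bound the weight of the explanations in the window that satisfy $A$. By (13), each costs at most $\mathrm{opt}(A)+\rho\lambda$, where $\rho=\zeta-\delta/2$. Put $\beta=\sqrt{\zeta/\rho}>1$. Their total weight is at most
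$$e^{-\mathrm{opt}(A)}\,e^{(\beta-1)\rho\lambda}Z',$$
where $Z'$ is the value of $Z$ for evidence $A$ and costs $\beta c$. Theorem 3(a) gives $\ln Z'\le(\zeta/\beta+o(1))\lambda$. Finally,
$$(\beta-1)\rho+\zeta/\beta=\zeta-(\sqrt\zeta-\sqrt\rho)^2\le\zeta-\delta^2/27<\zeta-\eta.$$
By (12), this weight is an $e^{-\Omega(\lambda)}$ fraction of $\mathrm{wt}(A)$, Q.E.D.

## C Proof: Deciding the Roots

For part (a) of theorem 5, root $i$ is undecided exactly when the window shatters $\{i\}$. By (1), this has probability at most $2\phi\sqrt n=o(1)$. By (3), each of the $2n$ statements giving a value to a root has expected error at most $e^{-3\sqrt n/4}$ for large $n$. Markov's inequality and a union bound give both claims.

For part (b), we attach a long codeword to each of the two branches of appendix B. The two codes will be far apart, but their minimum costs will be too close to affect the comparison between the branches. Put
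$$\omega=\phi\sqrt n,\qquad R=\lceil n/\omega\rceil.$$
Choose $n_1\sim n/\sqrt\omega$ so that $m=(n-n_1)/2$ is an integer. Then $\sqrt n\le R=o(m)$, and $\lambda_1=n_1\phi\sim\sqrt{n\omega}$. Take any $L\ge n/\phi+n$. The construction is as follows:

1. On $n_1$ roots, build the nodes $A$ and $B$ of appendix B, with $\delta=1$.
2. Arrange the other roots in $m$ pairs, with independent costs uniform on $[L,L+1/\phi]$. A word $y\in\{0,1\}^m$ is *encoded* by assuming only member $y_i$ of pair $i$, for each $i$.
3. Choose two independent, uniformly random affine maps from $\mathbb F_2^R$ to $\mathbb F_2^m$. Call their images code 0 and code 1.
4. For $a=0,1$, build an AND/OR node $D_a$ which requires a true root in every pair, and which accepts an encoded word exactly when it belongs to code $a$. To do so, take a polynomial size membership circuit, push its negations to the inputs, and replace each literal by the corresponding root.
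5. The evidence is $(A\wedge D_1)\vee(B\wedge D_0)$.

We establish three facts with probability $1-o(1)$ over codes and costs together. By averaging, some fixed pair of codes then satisfies them with high probability over the costs.

*The codes are far apart.* By Hoeffding's inequality, two independent uniform words are at distance below $m/2-\sqrt{Rm}$ with probability at most $e^{-2R}$. There are $4^R$ pairs to consider. So every word of code 0 is at distance at least $(1/2-o(1))m$ from every word of code 1.

*Their minimum costs are close.* Fix the costs. Almost surely the $2^m$ encoded words have distinct costs. Let $\tau_1$ and $\tau_2$ be the costs of the words of ranks $\lceil2^{m-R}/\omega\rceil$ and $\lceil\omega2^{m-R}\rceil$, counting from the cheapest. The $2^R$ values of a random affine map are uniform and pairwise independent. By Markov's and Chebyshev's inequalities, the minimum cost in each code lies in $[\tau_1,\tau_2]$ with probability $1-o(1)$.

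The edge-isoperimetric inequality for the cube says that a nonempty set $Y$ of words has at least $|Y|\log_2(2^m/|Y|)$ outgoing edges. If $|Y|<\omega2^{m-R}$, this is at least $|Y|R/2$ for large $n$. Adding the neighbors of $Y$ then multiplies its size by at least $1+R/(2m)\ge1+1/\omega$.

Changing one bit changes the cost by at most $1/\phi$. Start with the words of cost at most $\tau_1$, and repeatedly add all neighbors. After $O(\omega\ln\omega)$ steps there are at least $\omega2^{m-R}$ words. Hence
$$\tau_2-\tau_1=O(\omega\ln\omega/\phi)=O(\sqrt n\ln\omega)=o(\lambda_1).$$

*Their weights are close.* Compute $\mathrm{opt}(D_a)$ and $\mathrm{wt}(D_a)$ over the paired roots alone. An assignment that satisfies $D_a$ without encoding a word costs at least $(m+1)L$, which exceeds the cost of every encoded word by at least $n$. So the optimum encodes a codeword, and the other kind of assignment contributes at most $(2/e)^ne^{-\mathrm{opt}(D_a)}$ in total to the weight.

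Each code is an affine space of dimension at most $R$, so its words are parametrized by their bits in some set $J$ of at most $R$ positions. Fix all costs except those of member 1 of each pair in $J$. The codewords then form a $\phi$-smooth cost system on $|J|$ variables. By (2), its value of $Z$ has mean at most $e^{2\phi R}\le e^{2\sqrt n+2}$, and so is at most $e^{3\sqrt n}$ with probability $1-o(1)$. Consequently
$$\ln\mathrm{wt}(D_a)=-\mathrm{opt}(D_a)+o(\lambda_1),\qquad\mathrm{opt}(D_0)-\mathrm{opt}(D_1)=o(\lambda_1).\tag{14}$$

We now compare the branches. The nodes $A,B$ and the nodes $D_0,D_1$ depend on disjoint sets of roots, so within a branch the optima add and the weights multiply. Apply (13), with $\lambda_1$ in place of $\lambda$, together with (14). The branch $B\wedge D_0$ has the smaller optimum, but its posterior probability is $e^{-\Omega(\lambda_1)}$. Thus the MAP assignment encodes a word of code 0, while a posterior sample encodes a word of code 1 with probability $1-o(1)$.

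Let $r_i$ be the posterior probability that root $i$ differs from its MAP value. Each differing bit changes two roots, and $2m\sim n$, so
$$\sum_ir_i\ge(1/2-o(1))n.$$
Lemma 1, with one cell, $S=\{i\}$ and $f=1$, gives $\mathbb E\,r_i(1-r_i)\le\phi$. So $\sum_ir_i(1-r_i)\le n\sqrt\phi$ with high probability. The roots with $1-r_i>\phi^{1/4}$ then contribute at most $n\phi^{1/4}=o(n)$ to $\sum_ir_i$. Every other root contributes at most 1, so at least $(1/2-o(1))n$ roots have $1-r_i\le\phi^{1/4}$, Q.E.D.
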